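\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\SP}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{d}

\begin{document}
\title{On the geodesic quasi-convexity of quadratic functions\\ on Grassmannians and extrinsically symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
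\maketitle

\begin{abstract}
We characterize the geodesic quasi-convexity of the quadratic function $\tr(X^\top AX)$ on open convex subsets of the Grassmannian of oriented $k$-planes, which is the sphere when $k=1$. If the $k$-th eigenvalue gap is positive, then the set where the function lies below its second critical value consists of two geodesically convex pieces, and an explicit increasing transform makes the function geodesically convex there. Both the level and the transform are optimal. For a height function with a unique minimizer on a compact extrinsically symmetric space, closed geodesics are shown to be the only obstruction to quasi-convexity on a sub-level set.
\end{abstract}

\section{Introduction}
Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors $v^1,\dots,v^n$. Minimizing $\ip{Ax}{x}$ over a convex subset of the sphere is a constrained eigenvalue problem, closely tied to the copositivity of $A$. When $k$ directions are sought at once, as in principal component analysis, the sphere is replaced by a Grassmannian and the objective becomes $q_A=\tr(X^\top AX)$, where $X$ has $k$ orthonormal columns. In both problems it is useful to know where the objective is geodesically quasi-convex, and whether a change of its scale of values can make it convex.

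For the sphere, the first question was studied by Ferreira, N\'emeth and Xiao \cite{FNX18,FNX19}. Their main result \cite[Theorem~2]{FNX19} concerns a nonconstant $q_A$ on $\SP^{n-1}\cap\inte(\cK)$, where $n\ge3$ and $\cK$ is a proper cone contained in its dual $\cK^*$. It states that quasi-convexity forces $\lambda_1<\lambda_2$ and prevents $q_A-\lambda_2$ from changing sign. Conversely, if $\lambda_1<\lambda_2$ and $q_A\le\lambda_2$ on the domain, then $q_A$ is quasi-convex exactly when $v^1\in\cK^*\cup-\cK^*$. A characterization follows when $v^1\in\cK=\cK^*$. These authors also ask for a common framework covering other submanifolds of Euclidean space \cite[Section~5]{FNX19}.

Our purpose is to extend this theorem from $k=1$ to every $k$ and to strengthen its conclusion. Put $\Lambda_1=\lambda_1+\dots+\lambda_k$ and $\Lambda_2=\Lambda_1+\lambda_{k+1}-\lambda_k$. Theorem~\ref{th:main} shows that $\Lambda_1<\Lambda_2$ is necessary for quasi-convexity, and it gives an exact criterion on every open convex set. Its central assertion is that $\{q_A<\Lambda_2\}$ consists of two geodesically convex sets, on which
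\[
\arcsin\sqrt{\frac{q_A-\Lambda_1}{\Lambda_2-\Lambda_1}}
\]
is geodesically convex. The level $\Lambda_2$ cannot be raised, and every other convexifying transform is a convex nondecreasing function of this one. Theorem~\ref{th:sym} carries the result to all compact extrinsically symmetric spaces, which provides a framework of the kind requested in \cite{FNX19}.

The proofs in \cite{FNX19} rest on the correspondence between spherically convex sets and convex cones. That correspondence is lost for $2\le k\le n-2$, and the spherical theorem cannot be transferred through the Pl\"ucker embedding (Example~\ref{ex:plucker}). We work instead on the flat tori of the manifold.

The closest results on convexity that we know are the following. Alimisis and Vandereycken \cite{AV} prove that $q_A$ is geodesically convex on a neighbourhood of its minimizer, of radius $O(\sqrt{\lambda_{k+1}-\lambda_k})$ in the largest principal angle. They also prove a ``weak-quasi-convexity'' inequality, which involves only geodesics ending at the minimizer. In general neither their neighbourhood nor our set contains the other; ours has points at distance arbitrarily close to $\pi/2$ from the minimizer, however small the gap. For $k=1$, Shao and Chen \cite[Lemma~2 and Theorem~3]{SC} prove convexity below the level $(\lambda_1+\lambda_2)/2$. Convex sets and functions on Grassmannians defined through principal angles were found by Jost and Xin \cite{JX} and by Xin and Yang \cite{XY}. The idea of an optimal convexifying transform is that of Debreu \cite{Debreu}; for convexification on spheres see \cite{AB}.

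Section~\ref{sec:basic} fixes the notation and collects standard facts. Section~\ref{sec:grass} contains the main theorem and its consequences, and Section~\ref{sec:sym} treats extrinsically symmetric spaces. Some questions are listed in Section~\ref{sec:open}, and Section~\ref{sec:concl} is a short summary.

\section{Terminology and Basic Results}\label{sec:basic}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for Euclidean inner products and norms, $e^i$ for the canonical unit vectors and $I$ for the identity matrix. For a real function $f$ we put $[f<c]:=\{x: f(x)<c\}$.

\subsection{Quasi-convex functions on geodesically convex sets}
Let $M$ be a compact connected Riemannian manifold with distance $\dist$.
\begin{definition}
A set $\cC\subseteq M$ is \emph{convex} if it contains every minimal geodesic segment between two of its points. A function $f$ is \emph{convex} (\emph{quasi-convex}, \emph{strictly quasi-convex}) \emph{on} a set $\cU\subseteq M$ if $f\circ\gamma$ has that property for every nonconstant geodesic segment $\gamma$ in $\cU$.
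\end{definition}
In \cite{FNX19} quasi-convexity is tested on minimal segments only. For our quadratic and height functions this makes no difference. Indeed, they are real analytic along geodesics, and an analytic function on an interval is quasi-convex exactly when it has no strict local maximum in the interior.

\subsection{Quadratic functions on Grassmannians}
Let $1\le k\le n-1$. The Grassmannian of oriented $k$-planes is
\[
\G=\G(k,n):=\{x^1\wedge\dots\wedge x^k:\ x^1,\dots,x^k\in\R^n\text{ orthonormal}\}\subseteq\textstyle\bigwedge^k\R^n,
\]
with the induced metric. Thus $\G(1,n)=\SP^{n-1}$. For $\xi=x^1\wedge\dots\wedge x^k\in\G$, let $[\xi]$ be the span of the $x^i$, and define
\[
q_A(\xi):=\sum_{i=1}^k\ip{Ax^i}{x^i}=\ip{A^{[k]}\xi}{\xi}.
\]
Here $A^{[k]}$ is the additive compound of $A$. It is the symmetric operator on $\bigwedge^k\R^n$ with eigenvectors $v^{i_1}\wedge\dots\wedge v^{i_k}$ and eigenvalues $\lambda_{i_1}+\dots+\lambda_{i_k}$, for $i_1<\dots<i_k$. Set
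\[
\omega:=v^1\wedge\dots\wedge v^k,\qquad \delta:=\lambda_{k+1}-\lambda_k,\qquad \Lambda_1:=\lambda_1+\dots+\lambda_k,\qquad\Lambda_2:=\Lambda_1+\delta .
\]
Since $\Lambda_1$ and $\Lambda_2$ are the two smallest eigenvalues of $A^{[k]}$, we have
\begin{equation}\label{eq:rayleigh}
q_A\ge\Lambda_1\ \text{ on }\G,\qquad q_A(\xi)\ge\Lambda_2\ \text{ whenever }\ip{\xi}{\omega}=0 .
\end{equation}

The following facts about geodesics and derivatives are standard; see \cite{EAS}. Tangent vectors at $\xi$ are identified with linear maps $Z:[\xi]\to[\xi]^\perp$. Let $r=\min\{k,n-k\}$. An orthonormal system $x^1,\dots,x^k,y^1,\dots,y^r$ determines a map $T:\R^r\to\G$,
\begin{equation}\label{eq:torus}
T(s):=\bigwedge_{i=1}^r(\cos s_i\,x^i+\sin s_i\,y^i)\wedge x^{r+1}\wedge\dots\wedge x^k .
\end{equation}
For $s,\sigma\in\R^r$, the curve $t\mapsto T(s+t\sigma)$ is a geodesic of speed $\|\sigma\|$. By the singular value decomposition of $Z$, every geodesic has this form for a suitable system. Note that
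\begin{equation}\label{eq:period}
T(s+\pi m)=(-1)^{m_1+\dots+m_r}\,T(s),\qquad m\in\Z^r .
\end{equation}

Given $\xi\in\G$, let $\alpha_1\le\dots\le\alpha_k$ and $\beta_1\le\dots\le\beta_{n-k}$ be the eigenvalues of the compressions of $A$ to $[\xi]$ and to $[\xi]^\perp$. Choose corresponding orthonormal eigenvectors $x^i$ and $y^j$ of these compressions, and put $b_{ij}:=\ip{Ax^i}{y^j}$. If a geodesic $\gamma$ starts at $\xi$ with velocity $Z$, and $z_{ij}:=\ip{Zx^i}{y^j}$, then
\begin{equation}\label{eq:der}
(q_A\circ\gamma)'(0)=2\sum_{i,j}b_{ij}z_{ij},\qquad (q_A\circ\gamma)''(0)=2\sum_{i,j}(\beta_j-\alpha_i)z_{ij}^2 .
\end{equation}

\section{Quasi-Convex Quadratic Functions on Convex Subsets of Grassmannians}\label{sec:grass}
In this section \emph{we assume that $A$ is not a multiple of $I$}, since otherwise $q_A$ is constant. We begin with two lemmas. The first is an elementary inequality, and the second uses it to analyse the functions that arise from $q_A\circ T$.

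\begin{lemma}\label{lem:ineq}
Let $p_1,\dots,p_r>0$, $S:=p_1+\dots+p_r$ and $w\in\R^r$. For every $\tau>0$,
\begin{equation}\label{eq:ineq1}
\sum_{i=1}^r\frac{(S-2p_i)\,w_i^2}{p_i(\tau+S-p_i)}+\frac1\tau\Big(\sum_{i=1}^rw_i\Big)^2\ge0 .
\end{equation}
If $r\ge2$ and $w_1+\dots+w_r=0$, then
\begin{equation}\label{eq:ineq2}
\sum_{i=1}^r\Big(\frac1{p_i}-\frac1{S-p_i}\Big)w_i^2\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
If $p_i\le S/2$ for all $i$, then every term of \eqref{eq:ineq1} is nonnegative. Otherwise we may assume $p_1>S/2$, so that $R:=S-p_1<S/2$. Put
\[
w_0:=-\sum_{i=1}^rw_i,\qquad c_0:=\tau,\qquad c_i:=\frac{p_i(\tau+S-p_i)}{|S-2p_i|}\quad(i\ge1).
\]
Then \eqref{eq:ineq1} reads $w_1^2/c_1\le w_0^2/c_0+\sum_{i\ge2}w_i^2/c_i$. Since $-w_1=w_0+\sum_{i\ge2}w_i$, this follows from the Cauchy--Schwarz inequality once we know that $c_0+\sum_{i\ge2}c_i\le c_1$. The function $p\mapsto(\tau+S-p)/(S-2p)$ increases on $[0,S/2)$, and $p_i\le R$ for $i\ge2$. Hence
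\[
c_0+\sum_{i\ge2}c_i\le\tau+\frac{R(\tau+p_1)}{p_1-R}=\frac{p_1(\tau+R)}{p_1-R}=c_1 .
\]
This proves \eqref{eq:ineq1}. Letting $\tau\to0$ gives \eqref{eq:ineq2}.
\end{proof}

\begin{lemma}\label{lem:torus}
Let $0\le a<1$ and $d_1,\dots,d_r\ge1-a$. Define
\[
F(s):=a+\sum_{i=1}^rd_i\sin^2s_i,\qquad \Omega:=\{s\in(-\pi/2,\pi/2)^r:\ F(s)<1\}.
\]
Then the following statements hold:
\begin{enumerate}
\item[(a)] $[F<1]=\Omega+\pi\Z^r$, and $|s_i|+|s_j|<\pi/2$ for all $s\in\Omega$ and $i\ne j$;
\item[(b)] $\arcsin\sqrt F$ is convex on every line segment contained in $[F<1]$;
\item[(c)] the function $g(t):=\sqrt{1-F(s+t\sigma)}$ satisfies $g''+\|\sigma\|^2g\le0$ wherever $F(s+t\sigma)<1$;
\item[(d)] $\Omega$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $d_i\ge1-a>0$, the inequality $F(s)<1$ implies $\sum_i\sin^2s_i<1$. This gives (a).

To prove (b) and (c), we differentiate in a direction $\sigma$ at a point $s$ with $F(s)<1$. Suppose first that $\sin s_i\ne0$ for all $i$, and put
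\[
p_i:=d_i\sin^2s_i,\qquad \bar p_i:=d_i\cos^2s_i,\qquad w_i:=d_i\sigma_i\sin s_i\cos s_i,
\]
\[
S:=\sum_ip_i,\qquad W:=\sum_iw_i,\qquad u:=1-F(s).
\]
We have $F=a+S$ and $u+S=1-a\le d_i$, so that
\begin{equation}\label{eq:bounds}
F\ge S>0,\qquad \bar p_i\ge u+S-p_i>0 .
\end{equation}
Moreover $w_i^2=\sigma_i^2p_i\bar p_i$, and therefore
\[
F'=2W,\qquad F''=2\sum_i\sigma_i^2(\bar p_i-p_i)=2\sum_i\Big(\frac1{p_i}-\frac1{\bar p_i}\Big)w_i^2 .
\]
For $\rho:=\arcsin\sqrt F$, the chain rule and \eqref{eq:bounds} give
\[
\sqrt{Fu}\,\rho''=\frac{F''}2+\Big(\frac1u-\frac1F\Big)W^2
\ge\sum_i\Big(\frac1{p_i}-\frac1{u+S-p_i}\Big)w_i^2+\Big(\frac1u-\frac1S\Big)W^2 .
\]
The right-hand side is nonnegative by \eqref{eq:ineq2}, applied to the $r+1$ numbers $p_1,\dots,p_r,u$ and the vector $(w_1,\dots,w_r,-W)$. Similarly,
\begin{align*}
-g\,(g''+\|\sigma\|^2g)&=\frac{F''}2+\frac{W^2}u-u\|\sigma\|^2
=\sum_i\frac{w_i^2}{p_i}\Big(1-\frac{p_i+u}{\bar p_i}\Big)+\frac{W^2}u\\
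&\ge\sum_i\frac{(S-2p_i)\,w_i^2}{p_i(u+S-p_i)}+\frac{W^2}u,
\end{align*}
which is nonnegative by \eqref{eq:ineq1} with $\tau=u$.

The points just considered are dense in $[F<1]$. By continuity, (c) holds on all of $[F<1]$, and $\rho''\ge0$ wherever $0<F<1$. The zeros of $F$ belong to $\pi\Z^r$, so they are isolated. On a segment through such a zero, $\rho$ is continuous, is convex on each side near the zero, and is minimal at the zero. Hence it is convex across the zero, and (b) follows.

For (d), let $s,s'\in\Omega$ and $c:=\max\{F(s),F(s')\}<1$. The set $\Omega_c:=\{x\in[-\pi/2,\pi/2]^r:F(x)\le c\}$ is compact, lies in $\Omega$, and contains $ts$ and $ts'$ for all $t\in[0,1]$. Let $J$ be the set of $t\in[0,1]$ for which the segment $[ts,ts']$ lies in $\Omega$. Then $0\in J$, and $J$ is open in $[0,1]$ because $\Omega$ is open. By (b), $[ts,ts']\subseteq\Omega_c$ for every $t\in J$, so $J$ is also closed. Thus $1\in J$.
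\end{proof}

When $\delta>0$, define
\begin{equation}\label{eq:D}
\cD:=\{\xi\in\G:\ q_A(\xi)<\Lambda_2,\ \ip{\xi}{\omega}>0\},\qquad
\rho_A:=\arcsin\sqrt{\frac{q_A-\Lambda_1}{\delta}}\quad\text{on }[q_A<\Lambda_2].
\end{equation}
By \eqref{eq:rayleigh}, $[q_A<\Lambda_2]$ is the disjoint union of the open sets $\cD$ and $-\cD$.

\begin{proposition}\label{pr:suff}
Let $\delta>0$. Then $\cD$ and $-\cD$ are convex, and $\rho_A$ is convex on $[q_A<\Lambda_2]$. Moreover, for every geodesic segment $\gamma$ in $[q_A<\Lambda_2]$,
\begin{equation}\label{eq:g}
g''+\|\gamma'\|^2g\le0,\qquad\text{where } g:=\sqrt{\Lambda_2-q_A\circ\gamma}.
\end{equation}
\end{proposition}
\begin{proof}
Let $\gamma(t)=T(s+t\sigma)$ be a geodesic that meets $[q_A<\Lambda_2]$. Rotating a pair $x^i,y^i$ in its own plane only translates the variable in \eqref{eq:torus}. We may therefore assume that $\ip{Ax^i}{y^i}=0$ and $\ip{Ax^i}{x^i}\le\ip{Ay^i}{y^i}$ for $i\le r$. Then $F:=(q_A\circ T-\Lambda_1)/\delta$ has the form
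\[
F(s)=a+\sum_{i=1}^rd_i\sin^2s_i,\qquad d_i\ge0 .
\]
Here $a\ge0$ by \eqref{eq:rayleigh}, and $a<1$ by the choice of $\gamma$. The curve $t\mapsto T(te^i)$, $t\in[0,\pi]$, joins $T(0)$ to $-T(0)$, so it contains a point orthogonal to $\omega$. By \eqref{eq:rayleigh}, $a+d_i\ge1$. Thus Lemma~\ref{lem:torus} applies, and its items (b) and (c) give the convexity of $\rho_A$ and \eqref{eq:g}.

Now suppose that $\gamma:[0,1]\to\G$ is a minimal segment from $\xi\in\cD$ to $\eta\in\cD$. By Lemma~\ref{lem:torus}(a), there are $m^0,m\in\Z^r$ such that $s\in\Omega+\pi m^0$ and $s+\sigma\in\Omega+\pi(m^0+m)$. Put
\[
\tilde\sigma:=\sigma-\pi m,\qquad \tilde\gamma(t):=T(s+t\tilde\sigma),\quad t\in[0,1].
\]
Since $\Omega+\pi m^0$ is convex, $\tilde\gamma$ stays in $[q_A<\Lambda_2]$, and hence in $\cD$ by connectedness. By \eqref{eq:period}, it ends at $(-1)^{m_1+\dots+m_r}\eta$. Therefore $m_1+\dots+m_r$ is even and $\tilde\gamma$ joins $\xi$ to $\eta$.

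We claim that $m=0$. Since $\tilde\sigma\in\Omega-\Omega$, we have $|\tilde\sigma_i|<\pi$ and $|\tilde\sigma_i|+|\tilde\sigma_j|<\pi$ for $i\neq j$. Hence $|\ip{\tilde\sigma}{\nu}|<\pi\|\nu\|^2/2$ for every vector $\nu$ of the form $\pm2e^i$ or $\pm e^i\pm e^j$ with $i\ne j$. Suppose that $m\ne0$. As $\sum_i|m_i|$ is even, $m$ is a sum of such vectors $\nu^1,\dots,\nu^N$ whose nonzero entries have the same signs as the corresponding entries of $m$. Their mutual inner products are nonnegative, so $\sum_l\|\nu^l\|^2\le\|m\|^2$. It follows that $|\ip{\tilde\sigma}{m}|<\pi\|m\|^2/2$, and
\[
\|\sigma\|^2=\|\tilde\sigma\|^2+2\pi\ip{\tilde\sigma}{m}+\pi^2\|m\|^2>\|\tilde\sigma\|^2 .
\]
This contradicts the minimality of $\gamma$. Thus $m=0$, and $\gamma=\tilde\gamma$ lies in $\cD$. Finally, $-\cD$ is convex because $\xi\mapsto-\xi$ is an isometry.
\end{proof}

The next proposition follows the classical second-order approach to quasi-convexity; see \cite{Crouzeix,CF}. For $q_A$ the usual necessary condition is also sufficient, because the only critical points that satisfy it are global minimizers. We use the conventions $0/0=0$ and $b^2/0=+\infty$ for $b\ne0$, and we denote by $\sum'$ a sum over all pairs $(i,j)\ne(k,1)$.

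\begin{proposition}\label{pr:crit}
Let $\cU\subseteq\G$ be open. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $q_A$ is quasi-convex on $\cU$;
\item[(b)] at every point of $\cU$, the equality $\sum b_{ij}z_{ij}=0$ implies $\sum(\beta_j-\alpha_i)z_{ij}^2\ge0$;
\item[(c)] at every point of $\cU$ where $\alpha_k>\beta_1$, we have
\begin{equation}\label{eq:crit}
b_{k1}\ne0,\qquad \alpha_i\le\beta_j\ \text{ for }(i,j)\ne(k,1),\qquad
{\sum}'\frac{b_{ij}^2}{\beta_j-\alpha_i}\le\frac{b_{k1}^2}{\alpha_k-\beta_1}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
If (b) fails, then \eqref{eq:der} yields a geodesic in $\cU$ along which $q_A$ has a strict interior local maximum. Thus (a) implies (b).

Assume (b), and suppose that (a) fails. Then there is a geodesic segment $\gamma$ in $\cU$ such that $\phi:=q_A\circ\gamma$ is nonconstant and attains its maximum at an interior point $t_0$. Let $N(t)$ be the Riemannian gradient of $q_A$ at $\gamma(t)$. If $N(t_0)=0$, then all $b_{ij}$ vanish at $\gamma(t_0)$, so the $\alpha_i$ and $\beta_j$ together are the eigenvalues of $A$. By (b), $\alpha_k\le\beta_1$. Hence $\phi(t_0)=\Lambda_1=\min q_A$, which is impossible. Thus, near $t_0$, we can write
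\[
\gamma'=V+\phi'\,\frac{N}{\|N\|^2},\qquad V\perp N .
\]
By (b), the Hessian of $q_A$ is nonnegative on $V$. Expanding it on $\gamma'$ gives $\phi''+L|\phi'|\ge0$ near $t_0$, for some constant $L$. On the other hand, $\phi$ is analytic and nonconstant, so the Taylor series of $\phi-\phi(t_0)$ begins with $-\kappa(t-t_0)^{2l}$ for some $\kappa>0$ and $l\ge1$. Then
\[
\phi''+L|\phi'|=-2l(2l-1)\kappa(t-t_0)^{2l-2}+O(|t-t_0|^{2l-1}),
\]
which is negative for $t\ne t_0$ close to $t_0$. This contradiction proves (a).

It remains to compare (b) and (c) at a given point. If $\alpha_k\le\beta_1$, then both hold there. Let $\alpha_k>\beta_1$. Taking $z_{k1}$ as the only nonzero entry shows that (b) requires $b_{k1}\ne0$. When $b_{k1}\ne0$, elimination of $z_{k1}$ turns (b) into
\[
\Big({\sum}'b_{ij}z_{ij}\Big)^2\le\frac{b_{k1}^2}{\alpha_k-\beta_1}\,{\sum}'(\beta_j-\alpha_i)z_{ij}^2\qquad\text{for all }z .
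\]
By the Cauchy--Schwarz inequality and its equality case, this is equivalent to the last two conditions in \eqref{eq:crit}.
\end{proof}

\begin{proposition}\label{pr:nec}
If $q_A$ is quasi-convex on a nonempty open set $\cU\subseteq\G$, then $\alpha_k<\lambda_{k+1}$ and $\beta_1>\lambda_k$ at every point of $\cU$. In particular, $\delta>0$.
\end{proposition}
\begin{proof}
Suppose first that $\alpha_k>\lambda_{k+1}$ at some $\xi\in\cU$. Then $B:=A-\alpha_kI$ is negative definite on the span of $v^1,\dots,v^{k+1}$. Choose a nonzero $w$ in this span that is orthogonal to the $k$ vectors $x^1,\dots,x^{k-1},Bx^k$, and let $y:=w-\ip{w}{x^k}x^k\in[\xi]^\perp$. Since $\ip{Bx^k}{x^k}=\ip{Bx^k}{w}=0$, we obtain
\[
\ip{Ax^k}{y}=0,\qquad \ip{By}{y}=\ip{Bw}{w}<0 .
\]
The tangent vector that sends $x^k$ to $y$ and the other $x^i$ to $0$ violates Proposition~\ref{pr:crit}(b). Hence $\alpha_k\le\lambda_{k+1}$ on $\cU$.

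Suppose next that $\alpha_k=\lambda_{k+1}$ at some $\xi\in\cU$, and let $E:=\ker(A-\lambda_nI)$. Every unit vector $x$ near $x^k$ belongs to $[\eta]$ for some $\eta\in\cU$, and so $\ip{Ax}{x}\le\lambda_{k+1}$. Thus $x^k$ is a local maximizer of the Rayleigh quotient. Such a point is a global maximizer, whence $x^k\in E$ and $\lambda_{k+1}=\lambda_n$. In particular $b_{kj}=0$ for all $j$, and Proposition~\ref{pr:crit}(b) gives $\beta_j\ge\lambda_n$. Therefore $[\xi]^\perp\subseteq E$ and $\dim E\ge n-k+1$. Consequently, every $k$-plane meets $E$ nontrivially, and $\alpha_k=\lambda_n=\lambda_{k+1}$ throughout $\cU$. The same argument now gives $[\eta]^\perp\subseteq E$ for all $\eta\in\cU$. Since $\cU$ is open, $E=\R^n$, contrary to our assumption on $A$.

We have shown that $\alpha_k<\lambda_{k+1}$ on $\cU$. By interlacing, $\lambda_k\le\alpha_k$, so $\delta>0$. Finally, the Hodge star is an isometry from $\G(k,n)$ onto $\G(n-k,n)$, and $q_{-A}(*\xi)=q_A(\xi)-\tr A$. Applying the inequality just proved to $-A$ gives $-\beta_1<-\lambda_k$.
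\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $1\le k\le n-1$, let $A=A^\top\in\R^{n\times n}$ not be a multiple of $I$, and let $\cC\subseteq\G(k,n)$ be nonempty, open and convex.
\begin{enumerate}
\item[(i)] If $q_A$ is quasi-convex on $\cC$, then $\lambda_k<\lambda_{k+1}$. Moreover, $\alpha_k<\lambda_{k+1}$ and $\beta_1>\lambda_k$ on $\cC$.
\item[(ii)] The function $q_A$ is quasi-convex on $\cC$ if and only if \eqref{eq:crit} holds at every point of $\cC$ where $\alpha_k>\beta_1$.
\item[(iii)] Let $\lambda_k<\lambda_{k+1}$. Then $[q_A<\Lambda_2]$ is the disjoint union of the convex sets $\cD$ and $-\cD$. On this union the function $\rho_A$ of \eqref{eq:D} is convex, inequality \eqref{eq:g} holds, and $q_A$ is strictly quasi-convex.
\item[(iv)] Let $\lambda_k<\lambda_{k+1}$ and $c>\Lambda_1$. Then $q_A$ is quasi-convex on $[q_A<c]$ if and only if $c\le\Lambda_2$. In that case, for any $h:[\Lambda_1,c)\to\R$, the function $h\circ q_A$ is convex on $[q_A<c]$ if and only if
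\[
H(t):=h(\Lambda_1+\delta\sin^2t)\quad\text{is convex for}\quad|t|<\arcsin\sqrt{(c-\Lambda_1)/\delta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Items (i) and (ii) are contained in Propositions~\ref{pr:nec} and~\ref{pr:crit}. Item (iii) follows from Proposition~\ref{pr:suff}, because \eqref{eq:g} makes the positive function $g$ strictly concave along nonconstant geodesics. For (iv), consider the geodesic
\[
\gamma_0(t):=v^1\wedge\dots\wedge v^{k-1}\wedge(\cos t\,v^k+\sin t\,v^{k+1}),\qquad q_A(\gamma_0(t))=\Lambda_1+\delta\sin^2t .
\]
If $c>\Lambda_2$, then $\gamma_0$ lies in $[q_A<c]$ and $q_A\circ\gamma_0$ has a strict local maximum at $\pi/2$. Together with (iii), this proves the first assertion. If $h\circ q_A$ is convex, then so is $H=h\circ q_A\circ\gamma_0$. Conversely, if the even function $H$ is convex, then it is nondecreasing for $t\ge0$. Hence $h\circ q_A=H\circ\rho_A$ is convex by (iii).
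\end{proof}

The next corollary treats the non-strict inequality $q_A\le\Lambda_2$, that is, the copositivity of $\Lambda_2I-A^{[k]}$ on the cone spanned by $\cC$.

\begin{corollary}\label{cor:copos}
Let $\delta>0$, and let $q_A\le\Lambda_2$ on a nonempty open convex set $\cC$. Then $q_A$ is quasi-convex on $\cC$ if and only if $\ip{\xi}{\omega}\ne0$ for all $\xi\in\cC$. In that case $\cC\subseteq\cD$ or $\cC\subseteq-\cD$. These properties hold automatically if $\Lambda_2<\lambda_{n-k+1}+\dots+\lambda_n$, and in particular if $2\le k\le n-2$.
\end{corollary}
\begin{proof}
If $q_A<\Lambda_2$ on $\cC$, then the connected set $\cC$ lies in $\cD$ or in $-\cD$, and both conditions hold by Theorem~\ref{th:main}(iii). Otherwise some $\xi\in\cC$ is a local maximizer with $q_A(\xi)=\Lambda_2$. By \eqref{eq:der}, $b_{ij}=0$ and $\beta_j\le\alpha_i$ for all $i,j$. So $[\xi]$ is spanned by eigenvectors for the $k$ largest eigenvalues of $A$, and $\Lambda_2=\lambda_{n-k+1}+\dots+\lambda_n$. Then $\xi$ is an eigenvector of $A^{[k]}$ for $\Lambda_2\neq\Lambda_1$, which gives $\ip{\xi}{\omega}=0$. Also $\alpha_k=\lambda_n\ge\lambda_{k+1}$, so $q_A$ is not quasi-convex, by Theorem~\ref{th:main}(i). Thus both conditions fail. Finally, if $2\le k\le n-2$, then $\lambda_{n-k+1}+\dots+\lambda_n\ge\Lambda_1+2\delta>\Lambda_2$.
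\end{proof}

\begin{remark}
Let $k=1$ and $\cC=\SP^{n-1}\cap\inte(\cK)$ for a proper cone $\cK$. Then $\alpha_1=q_A$, $\Lambda_2=\lambda_2$ and $\omega=v^1$. The function $\ip{\cdot}{v^1}$ has no zero on $\cC$ exactly when $v^1\in\cK^*\cup-\cK^*$. Hence Theorem~\ref{th:main}(i) and Corollary~\ref{cor:copos} contain all four items of \cite[Theorem~2]{FNX19}, without subduality. In this case \eqref{eq:g} expresses the classical concavity of the square root of a Lorentzian quadratic form.
\end{remark}

The first assertion below extends the convexity region of Shao and Chen \cite{SC} from $k=1$ to every $k$.

\begin{corollary}\label{cor:convex}
Let $\delta>0$ and $c>\Lambda_1$. Then $q_A$ is convex on $[q_A<c]$ if and only if $c\le(\Lambda_1+\Lambda_2)/2$. Furthermore, the second derivative of $-\log(\Lambda_2-q_A)$ along any unit-speed geodesic in $\cD$ is at least $2$, and this constant is attained for every $A$.
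\end{corollary}
\begin{proof}
For the first assertion take $h(x)=x$ in Theorem~\ref{th:main}(iv). For the second, \eqref{eq:g} gives $(-\log g^2)''=2(g'/g)^2-2g''/g\ge2$. Equality holds on $\gamma_0$ at $t=0$.
\end{proof}

We also obtain a certificate of global optimality for constrained problems. It does not require $q_A$ to be quasi-convex on the whole feasible set.

\begin{corollary}\label{cor:opt}
Let $\delta>0$, and let $\cC\subseteq\G$ be a convex set on which $\ip{\cdot}{\omega}\ge0$. Suppose that $\xi^*\in\cC$ satisfies $q_A(\xi^*)<\Lambda_2$, and that $(q_A\circ\gamma)'(0)\ge0$ for every minimal segment $\gamma$ from $\xi^*$ to a point of $\cC$. Then $\xi^*$ is the unique global minimizer of $q_A$ on $\cC$. Moreover, every $\xi\in\cC\cap\cD$ satisfies $\dist(\xi,\xi^*)<\pi/2$ and
\[
q_A(\xi)-q_A(\xi^*)\ge\big(\Lambda_2-q_A(\xi^*)\big)\sin^2\dist(\xi,\xi^*).
\]
\end{corollary}
\begin{proof}
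We have $\xi^*\in\cD$, and $q_A\ge\Lambda_2$ on $\cC\setminus\cD$. Let $\xi\in\cC\cap\cD$ with $\xi\ne\xi^*$, and let $\gamma:[0,\ell]\to\cD$ be a unit-speed minimal segment from $\xi^*$ to $\xi$. With $g$ as in \eqref{eq:g}, put $\psi(t):=g'(t)\cos t+g(t)\sin t$. Then $\psi(0)\le0$, and $\psi'=(g''+g)\cos t\le0$ for $t\le\min\{\ell,\pi/2\}$. If $\ell\ge\pi/2$, then $0<g(\pi/2)=\psi(\pi/2)\le0$, which is absurd. So $\ell<\pi/2$ and $(g/\cos t)'=\psi/\cos^2t\le0$. Hence $g(\ell)\le g(0)\cos\ell$, and squaring gives the result.
\end{proof}

For $k=1$, the necessary condition $\alpha_k<\lambda_{k+1}$ and the sufficient condition $q_A<\Lambda_2$ coincide. The next example shows that the finer criterion of Theorem~\ref{th:main}(ii) is needed in general.

\begin{example}\label{ex:gap}
Let $n=4$ and $k=2$. For $A=\diag(-4,0,1,4)$ and $\xi=\frac12(\sqrt3e^1+e^4)\wedge e^2$, we have $\alpha=(-2,0)$ and $\beta=(1,2)$. By \eqref{eq:der}, $q_A$ is convex near $\xi$, although $q_A(\xi)=-2>-3=\Lambda_2$.

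For $A=\diag(0,0,1,1)$ and $\xi=\frac14(e^1+\sqrt3e^3)\wedge(e^2+\sqrt3e^4)$, we have $\alpha_1=\alpha_2=3/4$ and $\beta_1=\beta_2=1/4$. The conditions of Theorem~\ref{th:main}(i) hold near $\xi$, but \eqref{eq:crit} fails.
\end{example}

\begin{example}\label{ex:plucker}
Theorem~\ref{th:main}(iii) does not hold for arbitrary quadratic forms on $\bigwedge^k\R^n$. The form $Q(\xi)=-\ip{\xi}{e^1\wedge e^2}^2$ on $\bigwedge^2\R^4$ has second eigenvalue $0$, and it is spherically quasi-convex on the hemisphere $\ip{\xi}{e^1\wedge e^2}>0$. Take the orthonormal vectors
\[
x^1=\tfrac12(\sqrt3e^1+e^3),\quad x^2=\tfrac12(\sqrt3e^2+e^4),\quad y^1=\tfrac12(e^2-\sqrt3e^4),\quad y^2=\tfrac12(\sqrt3e^3-e^1).
\]
The closed geodesic $\gamma(t)=T(t,t)$ of $\G(2,4)$ satisfies $\ip{\gamma(t)}{e^1\wedge e^2}=\frac34\cos^2t+\frac14\sin^2t$. It therefore lies in that hemisphere, and yet $Q\circ\gamma$ is not quasi-convex.
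\end{example}

\section{Quasi-Convex Height Functions on Extrinsically Symmetric Spaces}\label{sec:sym}
If a $k$-plane is represented by its orthogonal projector $P$, then $q_A$ becomes the linear function $P\mapsto\tr(AP)$. This suggests studying \emph{height functions}, that is, restrictions of linear functionals, on other submanifolds.

A connected submanifold $M$ of a Euclidean space is \emph{extrinsically symmetric} if it is invariant under the reflection in each of its affine normal spaces \cite{Ferus}. Examples are round spheres, the manifolds of real, complex or quaternionic orthogonal projectors of fixed rank, the groups $SO(n)$, $U(n)$ and $Sp(n)$, and products of these. We use the following theorem of Eschenburg, Heintze and Quast \cite{EHQ}.

\begin{proposition}[\cite{EHQ}]\label{pr:EHQ}
Every geodesic of a compact extrinsically symmetric submanifold $M$ lies in a totally geodesic submanifold of $M$ that is a Clifford torus, that is, a product of round circles in mutually orthogonal planes.
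\end{proposition}

\begin{theorem}\label{th:sym}
Let $M$ be a compact extrinsically symmetric submanifold. Let $f$ be a height function that attains its minimum $f_*$ at exactly one point of $M$, and let $c>f_*$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $f$ is quasi-convex on $[f<c]$;
\item[(b)] $[f<c]$ contains no nonconstant closed geodesic;
\item[(c)] $\arcsin\sqrt{(f-f_*)/(c-f_*)}$ is convex on $[f<c]$.
\end{enumerate}
If they hold, then any two points of $[f<c]$ are joined by a geodesic segment in $[f<c]$.
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

Assume (b). By Proposition~\ref{pr:EHQ}, a nonconstant geodesic that meets $[f<c]$ is the image of a straight line under a map
\[
T(s)=p+\sum_{i=1}^r(\cos2s_i\,u^i+\sin2s_i\,\bar u^i)\in M,\qquad s\in\R^r .
\]
Here the vectors $u^i,\bar u^i$ are mutually orthogonal, $\|u^i\|=\|\bar u^i\|>0$, and $T$ maps all lines to geodesics of $M$. Since $f$ is linear, after a translation of $s$ we have
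\[
\frac{f(T(s))-f_*}{c-f_*}=a+\sum_{i=1}^rd_i\sin^2s_i,\qquad 0\le a<1,\quad d_i\ge0 .
\]
Each coordinate circle $t\mapsto T(te^i)$ is a nonconstant closed geodesic, so (b) gives $a+d_i\ge1$. Lemma~\ref{lem:torus}(b) now yields (c). Moreover, two points of $[f<c]$ lie on a common geodesic. As $T$ is $\pi\Z^r$-periodic, they can be written as $T(s)$ and $T(s')$ with $s,s'\in\Omega$. The last assertion thus follows from Lemma~\ref{lem:torus}(d).

Assume (a). Let $\Gamma$ be the identity component of the Lie group of Euclidean motions that preserve $M$. It acts transitively on $M$. Indeed, for a geodesic $\gamma$, the reflection at $\gamma(0)$ followed by the reflection at $\gamma(t/2)$ maps $\gamma(0)$ to $\gamma(t)$, depends continuously on $t$, and is the identity for $t=0$.

Suppose that $[f<c]$ contains a nonconstant closed geodesic $\gamma$. For all $R\in\Gamma$ near the identity, $R\circ\gamma$ also lies in $[f<c]$. Then $f\circ R\circ\gamma$ is periodic and quasi-convex, and hence constant. For each $t$, the real analytic function $R\mapsto f(R\gamma(t))-f(R\gamma(0))$ therefore vanishes near the identity, and so on all of $\Gamma$. Choose $R$ such that $R\gamma(0)$ is the minimizer of $f$. Then $f=f_*$ along the nonconstant curve $R\circ\gamma$, which contradicts uniqueness. This proves (b).
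\end{proof}

For real projectors, the largest admissible $c$ is $\Lambda_2$, by Theorem~\ref{th:main}(iv). We compute it in two further cases.

\begin{example}
Let $M$ be the manifold of complex orthogonal projectors of rank $k$, and let $f(P)=\tr(AP)$ with $A$ Hermitian and $\delta>0$. Then, for $c>\Lambda_1$, the function $f$ is quasi-convex on $[f<c]$ if and only if $c\le(\Lambda_1+\Lambda_2)/2$.

To see this, recall that geodesics are again given by the planes $T(t\sigma)$ of \eqref{eq:torus}, now with an orthonormal system in $\mathbb C^n$. The mean of $f$ over a nonconstant closed geodesic equals $\frac12(\ip{A^{[k]}\xi}{\xi}+\ip{A^{[k]}\eta}{\eta})$. Here $\xi=T(0)$, and $\eta$ is obtained from $\xi$ by replacing $x^i$ with $y^i$ whenever $\sigma_i\ne0$. Since $\xi$ and $\eta$ are orthonormal, the mean is at least $(\Lambda_1+\Lambda_2)/2$. On the other hand, $f$ is identically $(\Lambda_1+\Lambda_2)/2$ on the closed geodesic formed by the spans of $v^1,\dots,v^{k-1}$ and $e^{\mathrm it}v^k+e^{-\mathrm it}v^{k+1}$. Theorem~\ref{th:sym} gives the claim.
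\end{example}

\begin{example}
Let $M=SO(n)$ and $f(X)=-\tr(BX)$, the objective of the Procrustes problem. Assume that $B=\diag(b_1,\dots,b_n)$ with $b_1\ge\dots\ge b_n$ and $\varepsilon:=b_{n-1}+b_n>0$. Then, for $c>f(I)$, the function $f$ is quasi-convex on $[f<c]$ if and only if $c\le f(I)+2\varepsilon$.

Indeed, let $X$ rotate by angles $\theta_l$ in mutually orthogonal planes with projectors $\Pi_l$. Then
\[
f(X)-f(I)=\sum_l(1-\cos\theta_l)\tr(B\Pi_l)\ge\varepsilon\sum_l(1-\cos\theta_l).
\]
So $I$ is the unique minimizer. Also, $[f<f(I)+2\varepsilon]$ lies in the set of rotations without the eigenvalue $-1$, which is contractible by the Cayley transform. In the proof that (b) implies (c), we may take cosets of maximal tori as the Clifford tori, and (b) is used only for their coordinate circles. These circles are translates of full turns in a single plane. They are not contractible in $SO(n)$, so none of them lies in $[f<f(I)+2\varepsilon]$. This proves sufficiency. Conversely, the rotations in the last coordinate plane form a closed geodesic on which $f\le f(I)+2\varepsilon$.
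\end{example}

\section{Perspectives and Open Problems}\label{sec:open}
Theorem~\ref{th:main} identifies the largest sub-level set $[q_A<c]$ on which $q_A$ is quasi-convex. By Example~\ref{ex:gap}, when $2\le k\le n-2$ there can be convex domains of quasi-convexity outside this set. We do not know a description of the maximal ones.

By Corollary~\ref{cor:convex}, $-\log(\Lambda_2-q_A)$ is a barrier for $\cD$ whose modulus of strong convexity is independent of $A$, $k$ and $n$. It would be interesting to turn this into complexity bounds for constrained subspace problems.

Our method needs every geodesic to lie in a totally geodesic Clifford torus, and by \cite{EHQ} this property characterizes the compact extrinsically symmetric submanifolds. General flag manifolds, on which the weighted traces $\tr(NX^\top AX)$ with diagonal $N$ are defined, will therefore require a different argument.

\section{Conclusions}\label{sec:concl}
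The theorem of Ferreira, N\'emeth and Xiao \cite{FNX19} extends from the sphere to all real Grassmannians, with the second eigenvalue replaced by the second critical value. Below that value the quadratic function is not only quasi-convex but becomes convex after an explicit optimal transform. On any compact extrinsically symmetric space, the same transform convexifies a height function with a unique minimizer until its sub-level set first contains a closed geodesic.

\end{document}
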